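# Exponential Lower Bounds for Change-of-Variables Derivatives in Indirect Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier, Oka and Zhu differentiate a discontinuous simulated criterion by applying, period by period, the change of variables that has the least variance in a one-period problem. They expect its optimality to carry over. We show that it need not, for first derivatives in Gaussian probit panels when the whole path of $T$ choices is held fixed.

Fix $\beta\in(0,1)$ and take stationary AR(2) errors with a double root close enough to one. Their derivative estimator based on $N$ paths is consistent when $T$ is below one multiple of $\log N$. Above another multiple, its error exceeds $N^\beta$ with probability tending to one. In this model, a sequential change of variables avoids variance exponential in $T$ only if it is inefficient in the one-period problem, by a factor of the order of the errors' standard deviation. This order is sharp.

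Among fixed rules satisfying a boundedness and continuity condition, the likelihood ratio shift is the only one that avoids exponential variance for all stationary invertible ARMA errors and bounded covariates. A localised rule, with a window adapted to the model, has variance $O(T)$ when the influence of the parameter is bounded and that of past shocks is summable.

## 1. Introduction

Indirect inference matches statistics of observed data with the same statistics of simulated data. When outcomes are discrete, the simulated statistics are step functions of the parameters. Derivatives can be recovered by smoothing the outcomes (Bruins et al., 2018) or by reweighting a fixed simulated sample (Ackerberg, 2009; Sauer and Taber, 2021).

Frazier, Oka and Zhu (2019; hereafter FOZ) take a third route, a change of variables (COV). As the parameter moves, they move each random number so that the simulated choice stays the same, and they compensate with a Jacobian. Many maps would serve. FOZ use the one that is affine on each side of the choice threshold. A footnote in their Section 3.2 points to its mean squared error optimality in Joshi and Zhu (2016) and argues that this should extend to indirect inference. Their experiments use probit panels with AR(1) errors and five periods.

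This paper asks how far that optimality extends in dynamic models, and how much another map can achieve. The difficulty is feedback. Moving today's shock displaces later thresholds, so later shocks must move as well. This loop can be unstable even when the errors are stationary. We study first derivatives in Gaussian probit panels with bounded covariates, for COVs that hold all $T$ choices fixed, and obtain four results.

1. Replace the AR(1) errors in Model 2 of FOZ by stationary AR(2) errors with a double root close enough to one. The horizon up to which their estimator is consistent is then of order $\log N$, where $N$ is the number of paths. At longer horizons its error grows polynomially in $N$ (Theorem 1).
2. In that model, a sequential COV can avoid exponential variance only by exceeding the one-period minimum variance by a factor of the order of the errors' standard deviation. A factor of this order suffices (Theorem 2).
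3. Every fixed, regular rule other than the likelihood ratio shift has exponential variance in some probit model with stationary invertible ARMA errors (Theorem 3).
4. Confining the piecewise affine map to a window adapted to the model gives variance $O(T)$, for thresholds with bounded parameter derivative and summable sensitivity to past shocks. This order cannot be improved in general (Theorem 4).

The maps considered here come from the literature on simulated derivatives; see Glynn (1987), Chan and Joshi (2011), Joshi and Zhu (2016), Feng and Liu (2016) and Peng et al. (2018). Localising a weight near a discontinuity is an idea of Fournié et al. (1999), used for proxy schemes by Fries (2007).

The closest lower bound we know is due to Ridgway (2016). He shows that the relative variance of the Geweke–Hajivassiliou–Keane simulator, which is built on the same affine map, can grow exponentially with dimension. That result concerns degeneracy of the weights. The FOZ weights equal one at the point of differentiation, so it does not apply to them. Exploding, heavy-tailed pathwise derivatives are known for chaotic dynamics (Eyink et al., 2004; Parmas et al., 2018), and power tails of random linear recursions go back to Kesten (1973). Here the error dynamics are linear and stable, and the COV itself creates the instability.

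Section 2 describes the model and the class of COVs. Section 3 gives the lower bounds, Section 4 gives the stable rule, and Section 5 discusses the scope of the results. Proofs are in the appendix.

## 2. Model, Examples and Sequential Changes of Variables

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathsf L$ for the lag operator. The shocks $\epsilon_1,\epsilon_2,\dots$ are iid $N(0,1)$, and $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$.

### 2.1 Model

A simulated path $y=(y_1,\dots,y_T)$ is generated by
$$
y_t=1[\theta+x_t+\alpha y_{t-1}+v_t>0],\qquad v_t=\sum_{j=0}^{t-1}\psi_j\epsilon_{t-j},\qquad y_0=0. \tag{1}
$$
We condition on the covariate index $x_t$ and differentiate with respect to the intercept $\theta$.

**Assumption 1.** The model is (1), with $\psi_0=1$ and $\|\psi\|_1:=\sum_{j\ge1}|\psi_j|<\infty$. The $x_t$ are non-random, and $|\theta|+|\alpha|+\sup_t|x_t|\le B<\infty$.

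Model 2 of FOZ corresponds to $\psi_j=\rho^j$. In threshold form,
$$
y_t=1[\epsilon_t>b_t],\qquad b_t=-\mu_t-\sum_{j=1}^{t-1}\psi_j\epsilon_{t-j},\qquad \mu_t=\theta+x_t+\alpha y_{t-1}.
$$
The critical point of FOZ is $\Phi(b_t)$. For our upper bound the following weaker condition is enough.

**Assumption 2.** We have $y_t=1[\epsilon_t>b_t]$, where, for each value of $(y_1,\dots,y_{t-1})$, the threshold $b_t$ is a continuously differentiable function of $(\theta,\epsilon_1,\dots,\epsilon_{t-1})$. Moreover, $|\partial_\theta b_t|\le1$ and $|\partial_{\epsilon_s}b_t|\le a_{t-s}$, for constants with $\sum_{j\ge1} a_j\le S$ and $1\le S<\infty$.

### 2.2 Rules and Examples

Suppose that a threshold moves from $b$ to $b'$. A COV applies to the shock $z$ an increasing bijection that sends $b$ to $b'$ and is the identity when $b'=b$. It weights the path by the Jacobian of this map on the uniform scale $u=\Phi(z)$. Let $k(z,b)$ and $\omega(z,b)$ be the derivatives of the map and of the Jacobian with respect to $b'$, at $b'=b$. Then $k(b,b)=1$ and $\omega\phi=\partial_z(k\phi)$.

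Only these two functions enter a first derivative. We therefore define a **rule** to be any measurable function $\omega$ satisfying
$$
\int\omega(z,b)\phi(z)dz=0,\qquad \int_{-\infty}^b\omega(z,b)\phi(z)dz=\phi(b),\qquad V(b):=\int\omega(z,b)^2\phi(z)dz<\infty .
$$
Its **velocity** is
$$
k(z,b)=\frac1{\phi(z)}\int_{-\infty}^z\omega(z',b)\phi(z')dz'. \tag{2}
$$
The Cauchy–Schwarz inequality on each side of $b$ gives
$$
V(b)\ge \mathcal I(b):=\frac{\phi(b)^2}{\Phi(b)\Phi(-b)}. \tag{3}
$$
Here $\mathcal I(b)\le 2/\pi$ is the information in one probit observation.

**Example 1 (The affine rule).** The FOZ map has $\omega=\phi(b)/\Phi(b)$ for $z\le b$ and $\omega=-\phi(b)/\Phi(-b)$ for $z>b$. It is the only rule with equality in (3). For $z\le b$ its velocity is $\phi(b)\Phi(z)/\{\Phi(b)\phi(z)\}$, with a symmetric formula for $z>b$. Since $\Phi/\phi$ is increasing, $0<k\le1$, with equality only at $z=b$. □

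**Example 2 (The likelihood ratio shift).** The map $z\mapsto z+b'-b$ keeps the latent utility fixed. It has $k\equiv1$, $\omega=-z$ and $V\equiv1$. □

**Example 3 (The window rule).** Fix $\eta\in(0,1]$ and put $w=\eta\Phi(b)\Phi(-b)$. Apply the piecewise affine map only inside the window $|u-\Phi(b)|<w$, and leave other values of $u$ unchanged. Then $\omega$ equals $\phi(b)/w$ on the left half of the window, $-\phi(b)/w$ on the right half, and zero elsewhere. Hence $V=(2/\eta)\mathcal I$. The velocity vanishes outside the window and lies between zero and the affine velocity. □

A **sequential COV** uses a rule in each period. The rule may depend on the model, on $t$ and on $\mathcal F_{t-1}$. Write $\omega_t$, $k_t$ and $V_t$ for its values at $(\epsilon_t,b_t)$. We say that its **one-period inefficiency** is at most $\Lambda$ if $V_t\le\Lambda\mathcal I(b_t)$ almost surely for every $t$. The affine rule has $\Lambda=1$.

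The total derivative of the threshold is $d_t=\partial_\theta b_t+\sum_{s<t}(\partial_{\epsilon_s}b_t)k_sd_s$. In model (1) this reads
$$
d_t=-1-\sum_{s<t}\psi_{t-s}k_sd_s. \tag{4}
$$
The Jacobians multiply over time, as in the dynamic examples in the supplement to FOZ. Their product has derivative
$$
W_T=\sum_{t=1}^T\omega_td_t,\qquad\text{and}\qquad \mathbb EW_T^2=\sum_{t=1}^T\mathbb E[V_td_t^2]. \tag{5}
$$
The second identity holds in $[0,\infty]$, by successive conditioning.

**Proposition 1.** *Under Assumption 2, for a rule with bounded $k$ and $V$, and for every moment function $m:\{0,1\}^T\to\mathbb R$,*
$$
\mathbb E[m(y)W_T]=\partial_\theta\mathbb E[m(y)].
$$

This is the unbiasedness property on which FOZ rely, and it covers all three examples. We measure precision by $\mathbb EW_T^2$. This is the largest second moment of $m(y)W_T$ over $|m|\le1$, and every $m$ with values $\pm1$ attains it.

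## 3. Lower Bounds

### 3.1 Second-Order Autoregressive Errors

For an integer $\tau\ge2$, consider the errors
$$
(1-r\mathsf L)^2v_t=\epsilon_t,\qquad r=1-1/\tau,\qquad\text{so that}\quad \psi_j=(j+1)r^j. \tag{6}
$$
Their stationary standard deviation is asymptotic to $\tau^{3/2}/2$. In the results below, $\tau$ stays fixed as $T$ and $N$ grow.

Take $N$ independent paths, whose covariates may differ. The COV estimator of the derivative of the average final choice probability is
$$
D_N=\frac1N\sum_{i=1}^Ny_T^{i}W_T^{i}.
$$

**Theorem 1.** *Fix $B$ and $\beta\in(0,1)$. For every sufficiently large $\tau$ there are constants $0<c<C<\infty$ with the following property. Suppose that each path satisfies Assumption 1 and (6), and that the affine rule is used. As $N\to\infty$:*

*(a) if $T\le c\log N$, then $D_N-\mathbb ED_N\to0$ in probability;*

*(b) if $T\ge C\log N$, then*
$$
\sup_{a\in\mathbb R}\Pr\big(|D_N-a|\le N^\beta\big)\to0 .
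$$

The estimator is exactly unbiased, yet in case (b) it concentrates around no value. The next result shows that exponential variance is shared by every COV that comes close to the one-period optimum, and it determines how close.

**Theorem 2.** *There are positive constants $\tau_0,c_1,C_1$, depending only on $B$, such that the following hold under Assumption 1 and (6) with $\tau\ge\tau_0$.*

*(a) Every sequential COV with one-period inefficiency at most $c_1\tau^{3/2}$ satisfies $\mathbb EW_T^2\ge c_\tau2^{T/(4\tau)}$ for all $T$.*

*(b) The window rule with one-period inefficiency $C_1\tau^{3/2}$ satisfies $\mathbb EW_T^2\le C_\tau T$ for all $T$.*

*The positive constants $c_\tau,C_\tau$ depend only on $\tau$ and $B$.*

The exponent has a simple origin. Over $\tau$ periods, the latent utility passes within $1/\Lambda$ of zero with probability of order $\Lambda^{-1}\tau^{-1/2}$. The COV must then move the shock, which displaces later thresholds by about $\tau$ times as much. An efficient rule does almost nothing while the threshold is remote, so this displacement survives until the next close passage. Each round multiplies the second moment by a factor of order $\tau^{3/2}/\Lambda$.

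**Remark 1.** Two is the smallest autoregressive order at which the affine rule can fail in this way. If $\psi_j=\rho^j$ with $|\rho|<1$, then (4) becomes $d_{t+1}=-(1-\rho)+\rho(1-k_t)d_t$. Hence $|d_t|\le2/(1-|\rho|)$ and $\mathbb EW_T^2=O(T)$. Our results do not contradict the fixed-$T$ consistency statement of FOZ.

### 3.2 Arbitrary Fixed Rules

One might instead give up one-period efficiency and seek a single rule that is safe in every model. Call a rule **regular** if its velocity is bounded, and is uniformly continuous on $[-M,M]\times\mathbb R$ for each $M$. Examples 1–3 are regular.

**Theorem 3.** *Suppose that the same regular rule is used in every period.*

*(a) If it is the likelihood ratio shift, then $\mathbb EW_T^2=O(T)$ in every model satisfying Assumption 1 with stationary invertible ARMA errors.*

*(b) If it is any other rule, there is such a model, with $\alpha=0$, in which $\mathbb EW_T^2\ge ce^{cT}$ for some $c>0$ and all $T$.*

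**Remark 2.** For the affine rule, Case 1 of the proof gives counterexamples with $\sum_{j\ge1}\psi_j^2$ arbitrarily small. Exponential variance therefore also occurs with uniformly small autocorrelations.

**Remark 3.** For MA(1) errors the shift gives $d_{t+1}=-1-\psi_1d_t$, which explodes when $|\psi_1|>1$. Thus no fixed regular rule avoids exponential variance for all simulators satisfying Assumption 1.

## 4. A Stable Change of Variables

By Remark 3, a regular rule that is to be safe under Assumption 1 must use some information about the model. One number is enough, even for nonlinear thresholds.

**Theorem 4.** *(a) Under Assumption 2, the window rule with $\eta=1/(2S^2)$ is unbiased and satisfies*
$$
\mathbb EW_T^2\le16S^2T.
$$

*(b) Under Assumption 1 with $\alpha=0$, any random variable $W$ such that $\mathbb E[m(y)W]=\partial_\theta\mathbb E[m(y)]$ for all $m$ satisfies*
$$
\mathbb EW^2\ge 4\phi(B)^2(1+\|\psi\|_1)^{-4}\,T.
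$$

With the window rule, $D_N$ is consistent whenever $T=o(N)$, compared with the horizon of order $\log N$ in Theorem 1. The window causes no bias and does not have to shrink with $N$ or $T$.

## 5. Discussion

The affine map minimises the variance contributed by the current period but ignores the displacement passed to later periods. Theorem 2 shows that these two objectives can conflict, and gives the exact order of the necessary sacrifice in model (6). The shift is safe for invertible ARMA errors, and the window rule is safe under Assumption 2.

The lower bounds concern COVs that preserve the whole path of choices. They do not cover estimators that exploit a particular moment function by transforming only a few periods, as FOZ do in their Example 1. The constants in Theorems 1 and 2 are not optimised, and we do not locate the boundary of instability within the AR(2) stationarity region. We also do not treat second derivatives.

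## References

Ackerberg, D. (2009). A new use of importance sampling to reduce computational burden in simulation estimation. *Quantitative Marketing and Economics* 7.

Białas, S. and J. Garloff (1985). Convex combinations of stable polynomials. *Journal of the Franklin Institute* 319.

Bruins, M., J. Duffy, M. Keane and A. Smith (2018). Generalized indirect inference for discrete choice models. *Journal of Econometrics* 205.

Chan, J. H. and M. Joshi (2011). Minimal partial proxy simulation schemes for generic and robust Monte Carlo Greeks. *Journal of Computational Finance* 15.

Eyink, G., T. Haine and D. Lea (2004). Ruelle's linear response formula, ensemble adjoint schemes and Lévy flights. *Nonlinearity* 17.

Feng, G. and G. Liu (2016). Conditional Monte Carlo: a change-of-variables approach. arXiv:1603.06378.

Fournié, E., J.-M. Lasry, J. Lebuchoux, P.-L. Lions and N. Touzi (1999). Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance and Stochastics* 3.

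Frazier, D., T. Oka and D. Zhu (2019). Indirect inference with a non-smooth criterion function. *Journal of Econometrics* 212; arXiv:1708.02365.

Fries, C. (2007). Localized proxy simulation schemes for generic and robust Monte-Carlo Greeks. Working paper.

Glynn, P. (1987). Likelihood ratio gradient estimation: an overview. *Proceedings of the Winter Simulation Conference*.

Joshi, M. and D. Zhu (2016). Optimal partial proxy method for computing gammas of financial products with discontinuous and angular payoffs. *Applied Mathematical Finance* 23.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

Khatri, C. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Annals of Mathematical Statistics* 38.

Parmas, P., C. Rasmussen, J. Peters and K. Doya (2018). PIPPS: flexible model-based policy search robust to the curse of chaos. *ICML*.

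Peng, Y., M. Fu, J.-Q. Hu and B. Heidergott (2018). A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research* 66.

Ridgway, J. (2016). Computation of Gaussian orthant probabilities in high dimension. *Statistics and Computing* 26; arXiv:1411.1314.

Rogozin, B. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications* 6.

Sauer, R. and C. Taber (2021). Understanding women's wage growth using indirect inference with importance sampling. *Journal of Applied Econometrics* 36.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62.

## Appendix A. Proofs of Main Results

We use three standard inequalities. Let $\Gamma$ be a standard Gaussian measure on a Euclidean space.

- **(G1)** If $K=-K$ is a Borel set, then $\Gamma(K+h)\ge e^{-\|h\|^2/2}\Gamma(K)$. This follows by averaging the density ratio at $z$ and $-z$.
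- **(G2)** If $K$ is symmetric and convex and $K'=\{z:|a'z|\le\delta\}$ is a slab, then $\Gamma(K\cap K')\ge\Gamma(K)\Gamma(K')$ (Khatri, 1967; Šidák, 1967).
- **(KR)** Let $Q(X;\ell)=\sup_a\Pr(a\le X\le a+\ell)$. For independent $X_i$, we have $Q(\sum_iX_i;\ell)\le C\{\sum_i(1-Q(X_i;\ell))\}^{-1/2}$, where $C$ is absolute (Rogozin, 1961).

Expand a rule in Hermite polynomials as $\omega=\sum_{n\ge1}h_n\mathrm{He}_n$. By (2), $k=-\sum_{n\ge1}h_n\mathrm{He}_{n-1}$, so $\int k^2\phi\le V$. With (4) and (5), this gives
$$
\sum_{t\le T}\mathbb E(k_td_t)^2\le\mathbb EW_T^2,\qquad \mathbb Ed_{T+1}^2\le2+2\|\psi\|_1^2\,\mathbb EW_T^2. \tag{A.1}
$$
Since $\mathbb EW_T^2$ is positive and non-decreasing in $T$, it suffices to prove exponential growth along an arithmetic progression.

**Proof of Proposition 1.** Let $U_t$ be the conditional expectation of $m(y)$ given the first $t$ periods. We regard it as a function of $(\theta,\epsilon_1,\dots,\epsilon_t)$, with $y_1,\dots,y_t$ held fixed. Thus $U_T=m(y)$ and
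$$
U_{t-1}=\int_{-\infty}^{b_t}U_t^0(z)\phi(z)dz+\int_{b_t}^\infty U_t^1(z)\phi(z)dz,
$$
where the superscript is the value of $y_t$. By backward induction, each $U_t$ is bounded and has bounded continuous derivatives.

Put $\mathcal D_t=\partial_\theta+\sum_{s\le t}k_sd_s\partial_{\epsilon_s}$ and $J_t=\phi(b_t)\{U_t^0(b_t)-U_t^1(b_t)\}$. Leibniz's rule gives
$$
\mathcal D_{t-1}U_{t-1}=\mathbb E[\mathcal D_{t-1}U_t\mid\mathcal F_{t-1}]+d_tJ_t .
$$
Integrating $\partial_z(k\phi U_t)$ on each side of $b_t$ gives
$$
\mathbb E[k_t\partial_{\epsilon_t}U_t+\omega_tU_t\mid\mathcal F_{t-1}]=J_t .
$$
Each $d_t$ is bounded, so $\mathcal D_tU_t+U_tW_t$ is integrable, and the two displays show that it is a martingale. It starts at $\partial_\theta\mathbb E[m(y)]$ and ends at $m(y)W_T$. ∎

### A.1 The AR(2) Model

In this subsection $\tau$ is sufficiently large. Positive constants $c,c_0,C$ depend only on $B$, and constants with subscript $\tau$ may also depend on $\tau$. Note that $0<\psi_j\le\tau$.

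We often condition on the past at some date and relabel that date as $0$. The **state** at that date is
$$
(p,q)=\big(\tau^{-3/2}v_0,\ \tau^{-1/2}(v_0-v_{-1})\big).
$$
It is **good** if $1\le|p|\le4$ and $|q|\le2$. Period $i$ is **quiet** if $|b_i|\ge\sqrt\tau/2$ and $|\epsilon_i|\le\sqrt\tau/7$.

We first show that the errors follow a prescribed path with probability bounded away from zero. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1/4,\infty)$. Given $|p|,|q|\le4$ and an affine function $l$ with coefficients bounded by $3$, set
$$
\pi(s)=\vartheta(s)(p+qs)+\{1-\vartheta(s)\}l(s),\qquad \bar v_i=\tau^{3/2}\pi(i/\tau),\qquad \bar\epsilon_i=(1-r\mathsf L)^2\bar v_i .
$$
Then $\bar v_0=v_0$ and $\bar v_{-1}=v_{-1}$. Write $\tilde v=v-\bar v$ and $\tilde\epsilon=\epsilon-\bar\epsilon$, and define
$$
F=\Big\{\max_{i\le4\tau}|\tilde\epsilon_1+\dots+\tilde\epsilon_i|\le\sqrt\tau/16\Big\}.
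$$

**Lemma A.1.** *For $1\le i\le4\tau$ we have $|\bar\epsilon_i|\le C\tau^{-1/2}$, and on $F$,*
$$
|\tilde v_i|\le\tau^{3/2}/8,\qquad|\tilde v_i-\tilde v_{i-1}|\le\sqrt\tau/4,\qquad|\epsilon_i|\le\sqrt\tau/7.
$$
*Conditionally on the past, $\Pr(F)\ge c$. For $1\le j\le2\tau$ and $0<\delta\le1$,*
$$
\Pr\big(F,\ |\tilde v_j|\le\delta,\ |\tilde\epsilon_j|\le1\big)\ge c\delta\tau^{-3/2}.
$$

*Proof.* The functions $\pi,\pi',\pi''$ are uniformly bounded on $[-1,4]$, and $1-r\mathsf L=(1-\mathsf L)+\mathsf L/\tau$. This gives the bound on $\bar\epsilon_i$, and hence $\sum_{i\le4\tau}\bar\epsilon_i^2\le C$.

The sequence $\tilde v$ is obtained by applying $(1-\mathsf L)(1-r\mathsf L)^{-2}$ to the partial sums of $\tilde\epsilon$. The absolute coefficients of $(1-\mathsf L)/(1-r\mathsf L)$ sum to $2$, and those of $1/(1-r\mathsf L)$ sum to $\tau$. This proves the first two bounds on $F$. The third follows from $|\tilde\epsilon_i|\le\sqrt\tau/8$.

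By (G1), we may compute the probabilities as if $\tilde\epsilon$ were standard normal, at the cost of a constant factor. Then $\Pr(F)\ge c$ by Donsker's theorem, and $\tilde v_j$ has variance at most $8\tau^3$. Two applications of (G2) finish the proof. ∎

The next lemma produces a block of $4\tau$ periods that contains exactly one close passage.

**Lemma A.2.** *Suppose the state is good, $\tau\le j\le2\tau$ and $0<\delta\le1$. There is an event $E_j$, determined by the shocks up to period $4\tau$ and of conditional probability at least $c\delta\tau^{-3/2}$, on which:*

*(i) $|b_j|\le3$ and $|\epsilon_j-b_j|\le\delta$;*

*(ii) every other period in $1,\dots,4\tau$ is quiet;*

*(iii) $y_i=1[p>0]$ for $1\le i<j$, and the state at $4\tau$ is good, with $p$ of the opposite sign.*

*In particular, the events $E_j$ are disjoint.*

*Proof.* Suppose $p>0$. Put $\mu=\theta+x_j+\alpha$ and $l(s)=j/\tau-s-\mu\tau^{-3/2}$. Let $E_j$ be the last event of Lemma A.1.

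Since $\pi\ge1/2$ on $[0,1/3]$, we have $v_i\ge3\tau^{3/2}/8$ for $i\le\tau/3$. For larger $i$ we have $v_i-v_{i-1}\le-3\sqrt\tau/4$. Also $v_j=-\mu+\tilde v_j$. Hence $|v_i|\ge3\sqrt\tau/4-B-1$ for $i\ne j$, with $v_i$ positive before $j$ and negative after it. As $b_i=\epsilon_i-v_i-\mu_i$, this proves (ii) and shows that $y_i=1$ for $1\le i<j$.

It follows that $\mu_j=\mu$, so $\epsilon_j-b_j=\tilde v_j$. Together with $|\epsilon_j|\le2$, this gives (i). At $4\tau$ the state satisfies $-4\le p\le-1$ and $|q|\le5/4$, which completes (iii).

For $p<0$, use $\mu=\theta+x_j$ and $l(s)=s-j/\tau-\mu\tau^{-3/2}$. ∎

We now follow the derivative. The part of $d_i$ inherited from the past is
$$
f(i)=-1-\sum_{s\le0}\psi_{i-s}k_sd_s=-1+(f_0+f_1i/\tau)r^i,\qquad i\ge1,
$$
where $f_0$ and $f_1$ are known at date $0$. Thus
$$
d_i=f(i)-\sum_{0<s<i}\psi_{i-s}k_sd_s. \tag{A.2}
$$
Put $\|f\|=1+|f_0|+|f_1|$, so that $\|f\|\ge\max\{1,\sup_i|f(i)|\}$.

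The functions $1,e^{-s},se^{-s}$ are linearly independent on $[1,2]$, and $r^\tau\to e^{-1}$. So on that interval $s\mapsto f(\tau s)$ has maximum modulus at least $c\|f\|$ and Lipschitz constant at most $C\|f\|$. Consequently,
$$
|f(j)|\ge c\|f\|\quad\text{for at least }c\tau\text{ integers }j\in[\tau,2\tau]. \tag{A.3}
$$

**Lemma A.3.** *Consider a sequential COV with one-period inefficiency at most $\Lambda$, where $1\le\Lambda\le\tau^{3/2}$.*

*(a) If $j\le4\tau$ and periods $1,\dots,j-1$ are quiet, then $|d_i-f(i)|\le\|f\|/\tau$ for $1\le i\le j$.*

*(b) If $n\ge1$ and $T\ge(4n+2)\tau$, there is an event $G_n\in\mathcal F_{T-\tau}$ with*
$$
\Pr(G_n)\ge c\,(c_0\Lambda^{-1}\tau^{-1/2})^n .
$$
*On $G_n$, taking $T-\tau$ as the origin, the state is good, $p>0$, $\|f\|\ge(c_0\tau)^n$ and $|f(\tau)|\ge c\|f\|$.*

*Proof.* (a) By (2), $|k(z,b)|\le\sqrt{V(b)}/\phi(z)$. Also $\mathcal I(b)\le Ce^{-2b^2/5}$. In a quiet period, therefore,
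$$
|k_i|\le C\tau^{3/4}e^{-\tau/20+\tau/98}\le\zeta:=e^{-\tau/30}.
$$
By (A.2), $M=\max_{1\le i\le j}|d_i|$ satisfies $M\le\|f\|+4\tau^2\zeta M$. Hence $M\le2\|f\|$, and $|d_i-f(i)|\le8\tau^2\zeta\|f\|\le\|f\|/\tau$.

(b) We first treat one block. Start from a good state, take $\delta=\phi(3)^2/(4\Lambda)$, and let $j$ satisfy (A.3). On $E_j$, equation (2) and the Cauchy–Schwarz inequality give
$$
|k_j\phi(\epsilon_j)-\phi(b_j)|\le\sqrt{\Lambda\delta}=\phi(3)/2 .
$$
So $c\le k_j\le C$, and part (a) yields $c\|f\|\le|k_jd_j|\le C\|f\|$. All other periods are quiet, so (A.2) gives $\max_{1\le i\le4\tau}|d_i|\le C\tau\|f\|$.

Let $f^+$ be the inherited part at date $4\tau$:
$$
f^+(i)=f(4\tau+i)-\sum_{s=1}^{4\tau}\psi_{4\tau+i-s}k_sd_s .
$$
Separating the term $s=j$, we obtain
$$
|f^+(i)+\psi_{4\tau+i-j}k_jd_j|\le(1+C\tau^3\zeta)\|f\|\le2\|f\|.
$$
For $\tau\le i\le2\tau$, the coefficient $\psi_{4\tau+i-j}$ lies between $c\tau$ and $\tau$. Hence $c\tau\|f\|\le|f^+(i)|\le C\tau\|f\|$ on this range. Applying (A.3) to $f^+$ gives $\|f^+\|\le C\tau\|f\|$. Therefore
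$$
\|f^+\|\ge c_0\tau\|f\|,\qquad|f^+(\tau)|\ge c\|f^+\|. \tag{A.4}
$$
Now sum over the disjoint events $E_j$ with $j$ as in (A.3), reducing $c_0$ if necessary. With conditional probability at least $c_0\Lambda^{-1}\tau^{-1/2}$, (A.4) holds and the new state is good, with the sign of $p$ reversed.

It remains to enter a good state. At any date, the filter bounds in the proof of Lemma A.1 give $\mathbb Ep^2\le1$ and $\mathbb Eq^2\le4$. So $|p|,|q|\le4$ at date $T-(4n+2)\tau$ with probability at least $1/2$. Apply Lemma A.1 there with $l\equiv2(-1)^n$. With probability at least $c$, the state $\tau$ periods later is good and $p$ has sign $(-1)^n$. Follow this by $n$ successful blocks, and use $\|f\|\ge1$ at the start of the first. ∎

In the next two proofs the origin is $T-\tau$. Let $E^*\in\mathcal F_{T-1}$ be the event that the $\tau-1$ periods before $T$ are quiet and $|b_T|\le3$. It contains the event $E_\tau$ of Lemma A.2 with $\delta=1$. By Lemma A.3, on $G_n$,
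$$
\Pr(E^*\mid\mathcal F_{T-\tau})\ge c\tau^{-3/2},\qquad\text{and}\qquad|d_T|\ge c\|f\|\ \text{ on }E^*. \tag{A.5}
$$

**Proof of Theorem 1.** (a) Since $0\le k\le1$, equation (4) gives $|d_t|\le(1+\|\psi\|_1)^{t-1}$. Hence $\operatorname{Var}(D_N)\le T(1+\|\psi\|_1)^{2T}/N$. This tends to zero if $T\le c_\tau\log N$ with $c_\tau$ small.

(b) Here $\Lambda=1$. Consider one path, put $X=y_TW_T$, and condition on a history in $G_n$. In a quiet period the affine rule has $|\omega_i|\le2\phi(b_i)\le\zeta$. We compare two continuations, using Lemma A.3(a) for both.

- On $E^*\cap\{y_T=1\}$ we have $|\omega_T|\ge\phi(3)$. By (A.5), $|X-W_{T-\tau}|\ge c\|f\|$.
- On $E_{2\tau}$, with $\delta=1$, all periods up to $T$ are quiet and $y_T=1$. So $|X-W_{T-\tau}|\le2\tau\zeta\|f\|$.

Each continuation has conditional probability at least $c\tau^{-3/2}$. For the first, this uses $\Pr(y_T=1\mid\mathcal F_{T-1})\ge\Phi(-3)$ on $E^*$.

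An interval of length $\ell_n=c(c_0\tau)^n$, with $c$ small, cannot contain values of $X$ from both continuations. Therefore
$$
1-Q(X;\ell_n)\ge c_\tau(c_0\tau^{-1/2})^n,
$$
uniformly in the covariates.

Choose the least $n\ge1$ with $\ell_n\ge2N^{1+\beta}$. Then $n=(1+\beta)\log N/\log(c_0\tau)+O(1)$. The requirement $T\ge(4n+2)\tau$ is thus met when $T\ge C_\tau\log N$. By (KR),
$$
\sup_a\Pr(|D_N-a|\le N^\beta)\le C_\tau N^{-\{1-(1+\beta)\kappa_\tau\}/2},\qquad\kappa_\tau=\frac{\log(\sqrt\tau/c_0)}{\log(c_0\tau)} .
$$
As $\tau\to\infty$, $\kappa_\tau\to1/2$. Since $\beta<1$, the exponent of $N$ is negative for all large $\tau$. ∎

**Proof of Theorem 2.** (a) Take $\Lambda=c_1\tau^{3/2}$ with $c_1=\min\{1,c_0^3/2\}$. By (3), (5), Lemma A.3 and (A.5), for $T\ge(4n+2)\tau$,
$$
\mathbb EW_T^2\ge\mathbb E\big[\mathcal I(b_T)d_T^2\,1_{G_n\cap E^*}\big]\ge c_\tau\big(c_0^3\tau^{3/2}/\Lambda\big)^n\ge c_\tau2^n .
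$$
Take the largest admissible $n$, and reduce $c_\tau$ to cover $T<6\tau$.

(b) Let $H_t$ indicate that $\Phi(\epsilon_t)$ falls in the window, so that $0\le k_t\le H_t$. We have
$$
\mathbb E[H_t\mid\mathcal F_{t-1}]=2\eta\Phi(b_t)\Phi(-b_t)\le C\eta e^{-|v_t-\epsilon_t|}.
$$
For $t-s\ge2$, the variable $v_t-\epsilon_t$ is normal given $\mathcal F_s$, with variance at least $c\min(t-s,\tau)^3$. Hence, for all $s<t$,
$$
\mathbb E[H_t\mid\mathcal F_s]\le C\eta\min(t-s,\tau)^{-3/2}. \tag{A.6}
$$

Fix $t=s_0$, and let $s_1>s_2>\cdots$ be the earlier dates with $H_s=1$. Put $\Pi_n=\prod_{i=1}^n\psi_{s_{i-1}-s_i}$, or $\Pi_n=0$ if there are fewer than $n$ such dates.

Iterating (4) bounds $|d_t|$ by one plus a sum, over chains of these dates, of products of $\psi$'s. There are $2^{n-1}$ chains whose earliest date is $s_n$. Each contributes at most $\Pi_n$, because $\psi_{i+j}\le\psi_i\psi_j$. Thus
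$$
|d_t|\le1+\sum_{n\ge1}2^{n-1}\Pi_n .
$$
Summing over the possible dates and applying (A.6) successively,
$$
\mathbb E\Pi_n^2\le\|\psi\|_1^2\Big(C\eta\sum_{j\ge1}\psi_j^2\min(j,\tau)^{-3/2}\Big)^{n-1}\le\|\psi\|_1^2(C\eta\tau^{3/2})^{n-1}.
$$
Take $\eta=2/(C_1\tau^{3/2})$, with $C_1$ so large that $C\eta\tau^{3/2}\le1/16$. Minkowski's inequality gives $(\mathbb Ed_t^2)^{1/2}\le1+2\|\psi\|_1$. Now use (5) and $V\le2/\eta$. ∎

### A.2 Fixed Rules and the Window Rule

**Proof of Theorem 3.** (a) For the shift, (4) reads $\sum_{s\le t}\psi_{t-s}d_s=-1$. So $-d_t$ is a partial sum of the coefficients of $1/\psi(\mathsf L)$, which are absolutely summable. The claim follows from (5).

(b) Constants may now depend on the rule. The function $\bar k(b)=\int k(z,b)\phi(z)dz$ is continuous. We distinguish three cases.

*Case 1: $\kappa:=\bar k(b^\circ)\in(0,1)$ for some $b^\circ$.*

We use the non-convexity of the set of stable polynomials (see Białas and Garloff, 1985). By the Routh–Hurwitz criterion, a cubic $s^3+a_2s^2+a_1s+a_0$ with positive coefficients has all roots in the open left half-plane if $a_2a_1>a_0$. For $K>1$, this holds for
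$$
\chi_0(s)=s^3+s^2+s+\tfrac12,\qquad\chi_1(s)=s^3+Ks^2+Ks+K^2-1 .
$$
For large $K$, the mixture $\chi_\kappa=(1-\kappa)\chi_0+\kappa\chi_1$ has the form $s^3+as^2+as+a_0$ with $a_0>a^2$. Since $\chi_\kappa(-a)>0$, it has a real root below $-a$. The other two roots therefore have a positive sum. As $\chi_\kappa$ has no positive root, they are complex conjugates with real part $\gamma>0$.

Let $A$ be the companion matrix of $\chi_0$ and let $\mathbf e=(0,0,1)'$. Choose the row vector $\mathbf h$ so that $A-\mathbf e\mathbf h$ is the companion matrix of $\chi_1$. Take $\theta=-b^\circ$, $x_t=0$, and
$$
v_t=\epsilon_t+\mathbf h\xi_{t-1},\qquad\xi_t=(I+\delta A)\xi_{t-1}+\delta\mathbf e\epsilon_t,\qquad\xi_0=0 .
$$
For small $\delta$, both $I+\delta A$ and $I+\delta(A-\mathbf e\mathbf h)$ have spectral radius below one. The errors are thus stationary invertible ARMA(3,3), and $\sum_{j\ge1}\psi_j^2=O(\delta)$.

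Define $\dot\xi_t$ by the same recursion, with $k_td_t$ in place of $\epsilon_t$. Then $d_t=-1-\mathbf h\dot\xi_{t-1}$, and $X_t=(\dot\xi_t',1)'$ satisfies
$$
X_t=\{I+\delta G(k_t)\}X_{t-1},\qquad G(k)=\begin{pmatrix}A-k\mathbf e\mathbf h&-k\mathbf e\\0&0\end{pmatrix}.
$$
The eigenvalues of $G(\kappa)$ are zero and the roots of $\chi_\kappa$, and they are distinct. Let $|X|$ be the sum of the moduli of the coordinates of $X$ in an eigenbasis. Write $X=X^++X^-$, where $X^+$ is the component along the two unstable eigenvectors.

We have $X_0^+\ne0$. Otherwise an unstable left eigenvector would have last coordinate zero. Its first three coordinates would then annihilate $\mathbf e$ and form an unstable left eigenvector of $A$, which is impossible.

Choose $K_0\ge2$ with $|X_0|\le K_0|X_0^+|$. Then choose $\ell$ with $e^{\gamma\ell}\ge K_0+1$ and $\|e^{\ell A}\|\le1/2$. Suppose that a matrix $M$ is within $1/K_0$ of $e^{\ell G(\kappa)}$ in the operator norm induced by $|\cdot|$. If $|X|\le K_0|X^+|$, then
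$$
|(MX)^+|\ge(e^{\gamma\ell}-1)|X^+|\ge K_0|X^+|,\qquad|(MX)^-|\le|X^-|+|X^+|\le K_0|X^+|.
$$
Hence $M$ preserves the cone $\{|X|\le K_0|X^+|\}$ and at least doubles $|X^+|$ on it.

Consider a block of $\lceil\ell/\delta\rceil$ periods starting from $\|\xi\|\le\delta^{1/4}$. The following statements hold as $\delta\to0$, uniformly in that starting point.

- The new shocks contribute $O_p(\sqrt\delta)$ to $\xi$, uniformly over the block. So $\max_t|b_t-b^\circ|=o_p(1)$, and $\|\xi\|\le\delta^{1/4}$ at the end of the block with probability tending to one.
- By Doob's inequality for the martingale differences $k_t-\bar k(b_t)$ and continuity of $\bar k$, we have $\max_i|\delta\sum_{t\le i}(k_t-\kappa)|=o_p(1)$.
- The partial products $M_t$ of the matrices $I+\delta G(k_t)$ are bounded and have increments $O(\delta)$. Summation by parts gives $\max_i\|\delta\sum_{t\le i}\{G(k_t)-G(\kappa)\}M_{t-1}\|=o_p(1)$. By Gronwall's inequality, the product over the block converges in probability to $e^{\ell G(\kappa)}$.

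Fix $\delta$ small. Each block then preserves the cone, doubles $|X^+|$ and ends with $\|\xi\|\le\delta^{1/4}$, with conditional probability at least $1/2$. After $n$ blocks, $\mathbb E|X_t|^2\ge c2^{-n}4^n$. On the other hand, stability of $I+\delta A$ gives $\|\dot\xi_t\|^2\le C\sum_{s\le t}(k_sd_s)^2$. The claim follows from (A.1).

*Case 2: for all $M,\varepsilon>0$ there is a $b^\circ$ such that $|k(z,b)|\le\varepsilon$ whenever $|z|\le1$ and $|b-b^\circ|\le M$.*

Put $K=\sup|k|\ge1$. Since $k(0,0)=1$, there is a $\delta\in(0,1]$ with $k\ge1/2$ on $[-\delta,\delta]^2$. For a large integer $h$, take the invertible moving average
$$
\psi(\mathsf L)=\{1+(1-1/h)\mathsf L\}^{2h-1}.
$$
It has $\|\psi\|_1\le4^h$, $\psi_h\ge4^h/(16h)$, and $\psi_j=0$ for $j\ge2h$. Choose $b^\circ$ for $M=4^h$ and $\varepsilon=1/(4K16^h)$. Call the multiples of $h$ active dates. Set $\theta=0$, with $x_t=0$ at active dates and $x_t=-b^\circ$ at the others.

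Consider the event that $|\epsilon_t|\le1$ for all $t\le nh$, and that $|\epsilon_t|,|b_t|\le\delta$ at the active dates up to $nh$. It is an intersection of symmetric slabs. By (G2), its probability is at least $\{c\delta^24^{-h}(2/3)^h\}^n=(c\delta^26^{-h})^n$. On this event, $k_t\ge1/2$ at active dates and $|k_t|\le\varepsilon$ at the others.

Put $z_i=|d_{ih}|$. By (4), $\max_{t\le h}|d_t|\le2$ and $z_1\ge1/2$. Suppose that $i<n$ and $z_i=\max_{j\le i}z_j\ge1/2$. Then (4) and $4^h\varepsilon\le1/2$ give
$$
\max_{t\le(i+1)h}|d_t|\le2+2K4^hz_i\le3K4^hz_i .
$$
The inactive dates therefore contribute at most $z_i$ to $d_{(i+1)h}$. The only active date that contributes is $ih$. Hence
$$
z_{i+1}\ge\psi_hz_i/2-1-z_i\ge\psi_hz_i/4\ge z_i .
$$
By induction, $\mathbb Ed_{nh}^2\ge c_h(c\delta^26^{-h}\psi_h^2)^n$. The base exceeds one for large $h$, and (A.1) gives the claim.

*Case 3: neither of the previous cases holds.*

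By continuity, either (i) $\bar k\le0$ everywhere, or (ii) $\bar k\ge1$ everywhere. Put $g=k$ in (i) and $g=1-k$ in (ii), so that $\int g\phi\le0$ for every $b$. Fix $\gamma\in(0,1/4]$ with $\gamma|g|\le1/2$, and let $\varrho\in(0,1/4]$.

Take $\theta=x_t=0$ and $\psi(\mathsf L)=(1-a'\mathsf L)/(1-a\mathsf L)$. In (i), set $(a,a')=(1-\varrho,\,1-\varrho-\gamma)$. In (ii), exchange these two values. Then
$$
b_{t+1}=ab_t-(a-a')\epsilon_t,\qquad d_{t+1}=-(1-a)+(1-\varrho-\gamma g_t)d_t,
$$
where $g_t=g(\epsilon_t,b_t)$. The multipliers are positive and $d_1=-1$, so
$$
|d_{T+1}|\ge(1-2\varrho)^T\prod_{t\le T}(1-\gamma g_t).
$$

Put $\nu(b)=\int(1-\gamma g)^2\phi\ge1+\gamma^2\int g^2\phi$. Let $\tilde{\mathbb E}$ denote expectation when $\epsilon_t$ has conditional density $\{1-\gamma g(z,b_t)\}^2\phi(z)/\nu(b_t)$. This density lies between $\phi/9$ and $9\phi/4$. Jensen's inequality gives
$$
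\mathbb Ed_{T+1}^2\ge(1-2\varrho)^{2T}\,\tilde{\mathbb E}\prod_{t\le T}\nu(b_t)\ge(1-2\varrho)^{2T}\exp\Big\{\sum_{t\le T}\tilde{\mathbb E}\log\nu(b_t)\Big\}.
$$
It suffices to show that $\tilde{\mathbb E}\log\nu(b_t)\ge c$ for $t\ge2$, with $c>0$ independent of $\varrho$. We can then take $\varrho$ small and apply (A.1). Under the new measure, the conditional density of $b_t$ is at least one ninth of the $N(ab_{t-1},\gamma^2)$ density.

In (i), the failure of Case 2 and uniform continuity show that every real number lies within a fixed distance of an interval, of fixed length, on which $\int g^2\phi\ge c$. So $b_t$ falls in such an interval with conditional probability bounded away from zero.

In (ii), the rule is not the shift, so $\int g^2\phi\ge c$ on some fixed interval. Since $a\le1-\gamma$, we have $\tilde{\mathbb E}|b_{t-1}|\le3$. Thus $|b_{t-1}|\le6$ with probability at least $1/2$, and $b_t$ falls in that interval with probability bounded away from zero. ∎

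**Proof of Theorem 4.** (a) Unbiasedness is Proposition 1. The window has conditional probability at most $\eta/2$, so $\mathbb E[k_s^2\mid\mathcal F_{s-1}]\le1/(4S^2)$. By Minkowski's inequality,
$$
(\mathbb Ed_t^2)^{1/2}\le1+\frac1{2S}\sum_{s<t}a_{t-s}(\mathbb Ed_s^2)^{1/2}.
$$
Induction gives $\mathbb Ed_t^2\le4$. Since $V\le2/\eta=4S^2$, the bound follows from (5).

(b) Taking $m\equiv1$ shows that $\mathbb EW=0$. Now take $m=\sum_{t\le T}y_t$. The standard deviation of $v_t$ lies in $[1,1+\|\psi\|_1]$, so
$$
\partial_\theta\mathbb E[m]\ge\frac{T\phi(B)}{1+\|\psi\|_1}.
$$
The maximal correlation of a Gaussian pair is the absolute value of its correlation. Hence $|\operatorname{Cov}(y_s,y_t)|\le|\operatorname{Cov}(v_s,v_t)|/4$, and $\operatorname{Var}(m)\le T(1+\|\psi\|_1)^2/4$. The result follows from $(\partial_\theta\mathbb E[m])^2\le\operatorname{Var}(m)\,\mathbb EW^2$. ∎
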